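# A Sharp Computational Threshold for Fine-Tuning Diagonal Networks on Sparse Single-Index Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse linear regression, a diagonal linear network inherits the signed support of its pretrained weights, which saves a logarithmic factor in sample size. We show that for nonlinear labels the saving is polynomial, and we determine it exactly. Without pretraining, low-degree algorithms need about $s^k$ samples to learn an $s$-sparse single-index task of generative exponent $k\ge2$. One pass of SGD from any pretrained predictor of overlap $\rho\ge s^{-1/2}$ needs only $\widetilde O(s\rho^{-2(k-1)})$. When the pretrained weights encode a diffuse prior on the signed support, we find an explicit threshold $n_\star$. Fine-tuning with cross-fitted replay succeeds with $(1+\epsilon)n_\star$ samples, whereas every polynomial estimator of degree $s^{c}$ fails with $(1-\epsilon)n_\star$. If the inherited signs are correct, a single pass succeeds at $e\,n_\star$. For $k\ge3$, the signed support is worth polynomially more than the support alone.

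## 1 Introduction

Declèves, Boursier and Flammarion (2026) ask what information in a pretrained model reduces the need for downstream data, and when gradient-based training can use it. For two-layer diagonal linear networks (DLNs) and sparse linear regression, their answer is the signed support. With $m$ coordinates left to learn and $f_0$ inherited false positives, order $s+f_0+m\log d$ noiseless samples suffice, compared with $s\log d$ from scratch.

A linear task leaves no room for a larger gain, because efficient algorithms already solve it near the information-theoretic limit. Nonlinear sparse tasks are different. Exhaustive search still needs only $O(s\log d)$ samples, but known efficient methods need $s^2$ for phase retrieval and higher powers for harder links. This raises two questions: *How much of this computational gap can an inherited signed support close? And does fine-tuning close as much of it as any efficient use of the same information?*

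We answer both questions for Gaussian single-index models, with low-degree polynomials as the model of efficient computation. Suppose that the pretrained model has $p$ active coordinates, of which $r$ are relevant and correctly signed. When $\sqrt p\ll r\ll p$, with polynomial gaps, the threshold is

$$
n_\star\sim\frac{s^k}{e\,(k-1)\,\kappa}\Big(\frac{p}{r^2}\Big)^{k-1},
$$

where $k$ and $\kappa$ depend only on the link. The general formula also covers wrong signs and unequal pretrained magnitudes.

The mechanism is specific to the two-layer parameterization. Its two weights per coordinate can store the prior probabilities of a positive and a negative coefficient. With a suitable step size, SGD multiplies these probabilities by approximate likelihood ratios. Each improvement of the predictor then makes later samples more informative.

### 1.1 Related work

**Fine-tuning diagonal networks.** Besides Declèves et al. (2026), Lippl and Lindsey (2024) and Anguita et al. (2026) describe how pretraining changes the implicit bias on linear tasks. Wu and Rebeschini (2021) train diagonal networks for sparse phase retrieval without pretraining. We use the relative-entropy potential of Kivinen and Warmuth (1997), which Amid and Warmuth (2020) carried over to gradient descent on squared weights.

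**Single-index models.** Ben Arous et al. (2021) analyze one-pass SGD by separating the drift of the overlap from a martingale, as we do. Damian et al. (2024) introduce the generative exponent and the label transformation used below. For sparse targets without pretraining, Chen et al. (2026) give a $\widetilde O(s^k)$ algorithm and a matching statistical-query bound. Closest in aim, Jones-McCormick et al. (2025) prove polynomial gains for SGD on dense targets from a correlated initialization. Our sample sizes depend on $d$ only logarithmically. Our lower bound also applies to competitors that receive the pretrained information.

**Sharp computational thresholds.** The constant $1/e$ appears in message passing for hidden cliques and submatrices (Deshpande and Montanari, 2015; Hajek et al., 2018). Our replay scheme borrows their non-backtracking principle, and its analysis is a cavity argument. Low-degree estimation bounds originate with Schramm and Wein (2022). We adapt the dual certificate that Sohn and Wein (2025) built for planted submatrices to a non-additive model with an arbitrary link.

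## 2 A nonlinear model of fine-tuning

### 2.1 Sparse single-index regression and pretrained information

We observe $n$ independent copies of $(x,y)$, where

$$
x\sim\mathcal N(0,I_d),\qquad z=\langle\beta^\star,x\rangle+\sigma z',\qquad y\sim\mathsf P(\cdot\mid z).
$$

Here $z'$ is independent standard Gaussian noise and $\sigma^2=1-\|\beta^\star\|^2$. Thus a standardized linear response is seen through a fixed channel $\mathsf P$. We write $X\in\mathbb R^{n\times d}$ for the design, $S^\star$ for the support of $\beta^\star$, and $\bar\beta=\beta/\|\beta\|$. The *overlap* of a predictor is $\rho(\beta)=\langle\bar\beta,\beta^\star\rangle$.

Let $h_t=\mathrm{He}_t/\sqrt{t!}$ be the orthonormal Hermite polynomials, and let $\zeta_t(y)=\mathbb E[h_t(z)\mid y]$. The generative exponent and the signal strength are

$$
k=\min\{t\ge1:\zeta_t\not\equiv0\},\qquad \kappa=k\,\mathbb E\,\zeta_k(y)^2 .
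$$

We assume $2\le k<\infty$. For $y=|z|$, both $k$ and $\kappa$ equal $2$.

Throughout, $s\to\infty$ and $s\le d\le s^{1/c_0}$ for a fixed $c_0\in(0,1)$. Constants $c,C$ may depend on the channel, on $c_0$ and on an accuracy $\epsilon$, and may change between lines.

To compare algorithms that hold the same information, we describe pretraining by a prior. Let $b_j\in\{0,\pm1\}$ be independent, with $\mathbb P(b_j=\pm1)=\pi_j^\pm$. Set $\pi_j=\pi_j^++\pi_j^-$, and assume $\pi_j\le\frac12$ and $s/2\le\sum_j\pi_j\le s$. The target is

$$
\beta^\star=b/\sqrt s,\qquad\text{conditioned on }\|b\|^2\le s .
$$

By the central limit theorem, this event has probability at least $1/3$ for large $s$. Two numbers measure the signed and the unsigned information in the prior, and we combine them into one function:

$$
A=\sum_j(\pi_j^+-\pi_j^-)^2,\qquad B=\sum_j\pi_j^2,\qquad Q(\gamma)=A\cosh\gamma+B\sinh\gamma .
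$$

For $\gamma\ge0$ we have $Ae^\gamma\le Q(\gamma)\le Be^\gamma$ and $Q'/Q\le B/A$.

**Example 1 (Inherited signed support).** Each of $p$ inherited coordinates is relevant with probability $r/p\le\frac12$, where $r\le s$. If it is relevant, its inherited sign is correct with probability $(1+\theta)/2$. The other $d-p\ge s^2$ coordinates share the remaining mass $s-r$ equally, with symmetric signs. Writing $\ell=r^2/p$, we get $A=\theta^2\ell$ and $B=\ell+O(1)$.

The exact constants concern the following regime, in which most inherited coordinates are false positives.

**Assumption 1 (Diffuse inherited support).** $\max_j\pi_j\le s^{-c_0}$, $\;B\ge s^{c_0}$, and $A\ge c_0B$.

This implies $B\le s^{1-c_0}$.

### 2.2 Low-degree benchmark

Define

$$
\mathrm{Corr}_D=\sup_f\frac{\mathbb E\langle f(X,y),\beta^\star\rangle}{(\mathbb E\|f(X,y)\|^2)^{1/2}} .
$$

The supremum is over vectors of polynomials of degree at most $D$ in $X$. Their coefficients may depend on the prior, and may be any functions of the labels with finite moments. If $\mathrm{Corr}_D\to0$, no such estimator asymptotically improves on the mean squared error of the zero vector. Set

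$$
n_\star=\frac{s^k}{\kappa}\,\max_{\gamma\ge0}\frac{\gamma}{Q(\gamma)^{k-1}} .
$$

**Theorem 1 (Low-degree benchmark).** *Let $1\le D\le s^{c_0/10}$ and $\epsilon>0$.*

1. *Under Assumption 1, if $n\le(1-\epsilon)n_\star$, then $\mathrm{Corr}_D^2=O(B/s)\to0$.*
2. *For any prior with $B\le s^{1-c_0}$, we have $\mathrm{Corr}_D\to0$ whenever*
$$
n\le \frac{c\,s^k}{D^{k-1}(1+B)(1+A+\sqrt B)^{k-2}} .
$$

Under Assumption 1, the predictor $\pi^+-\pi^-$ already has squared overlap $(1+o(1))A/s$. Below $n_\star$, the downstream data therefore improve on the pretrained model by at most a constant factor. The proof, in Appendix A, bounds $\mathrm{Corr}_D$ by a sum over connected bipartite graphs and compares that sum with a generating function of trees.

## 3 Fine-tuning diagonal linear networks by SGD

### 3.1 Parameterization and updates

We set $\beta=u\odot v$ and use the correlation loss $-\zeta_k(y)h_k(\langle\bar\beta,x\rangle)$. Its negative spherical gradient is

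$$
G(\beta;x,y)=\omega\,(I-\bar\beta\bar\beta^\top)x,\qquad \omega=\zeta_k(y)\,h_k'(\langle\bar\beta,x\rangle).
$$

A step on a fresh sample updates both layers:

$$
(u,v)\leftarrow(u+\eta\,v\odot G,\;v+\eta\,u\odot G).\tag{1}
$$

Up to a common scale, this is SGD with the predictor renormalized after each step. We write $\beta_t$ for the iterates and $\rho_t=\rho(\beta_t)$. In the variables $w^\pm=(u\pm v)^2/4$, the update reads

$$
\beta=w^+-w^-,\qquad w_j^\pm\leftarrow w_j^\pm(1\pm\eta G_j)^2 .\tag{2}
$$

We consider two initializations.

- The **uniform-imbalance initialization** is that of Declèves et al. (2026): $u\odot v=\beta^0$ and $u_j^2-v_j^2=2\mu$ for all $j$.
- The **calibrated initialization** is $w^\pm=\pi^\pm$. Its predictor is the mean of $b$ before conditioning, and its imbalance records the uncertainty in each sign.

### 3.2 The limiting fine-tuning path

Two scalars describe the trajectory, the accumulated noise and the accumulated signal:

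$$
\gamma_t=4\kappa\sum_{i<t}\eta_i^2,\qquad \phi_t=\frac{2\kappa}{\sqrt s}\sum_{i<t}\eta_i\rho_i^{k-1}.\tag{3}
$$

**Proposition 1 (Overlap along the path).** *Under Assumption 1, run (1) from the calibrated initialization with deterministic steps $0\le\eta_t\le s^{-1/2}$. Let $T$ be the first time at which $\max(\gamma_t,\phi_t)>2\sqrt{\log s}$ or $t\ge s^k$. With probability tending to one, for all $t\le T$,*

$$
\rho_t=\big(1+O(s^{-c})\big)\frac{Q(\phi_t)}{\sqrt{s\,Q(\gamma_t)}} .\tag{4}
$$

Informally, $w_j^\pm$ is proportional to $\pi_j^\pm\exp(\pm(\phi b_j+\sqrt\gamma g_j))$, with $g_j$ standard Gaussian. When $\phi=\gamma$, these are approximately the posterior odds of $b_j=\pm1$ against $b_j=0$, up to a common factor. The step size that maintains $\phi=\gamma$ is

$$
\eta(\gamma)=\frac1{2\sqrt s}\Big(\frac{Q(\gamma)}{s}\Big)^{(k-1)/2}.\tag{5}
$$

## 4 Recovery guarantees for fine-tuning

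We say that a procedure *$\epsilon$-recovers* the target if, for all large $s$, its output satisfies $\cos(\beta,\beta^\star)\ge1-\epsilon$ with probability at least $1-\epsilon$.

### 4.1 Recovery from an arbitrary pretrained predictor

The first guarantee requires no prior.

**Theorem 2 (Recovery from any overlap).** *Let $\frac12\le\|\beta^\star\|\le1$ and $\|\beta^\star\|_1\le\sqrt s$. Let $\beta^0$ satisfy $\rho(\beta^0)\ge\rho\ge s^{-1/2}$. Take $0<\mu\le\|\beta^0\|_1/(2d)$ and set $\lambda_\mu=\log(\|\beta^0\|_1/\mu)$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that (1), run from the uniform-imbalance initialization with*

$$
\eta=\frac{c_\epsilon\,\rho^{k-1}}{\sqrt s\,\lambda_\mu}\qquad\text{for}\qquad n=\Big\lceil c_\epsilon^{-3/2}\,\frac{s\,\lambda_\mu^2}{\rho^{2(k-1)}}\Big\rceil\text{ steps},
$$

*$\epsilon$-recovers $\beta^\star$.*

The guarantee concerns the last iterate, with a constant step and finite imbalance. The largest admissible $\mu$ gives $\lambda_\mu=\log 2d$. Missing coordinates, wrong signs and false positives enter only through $\rho$.

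*Proof sketch.* A negative power of the overlap is almost a supermartingale, so the inherited overlap is not lost. While it persists, a relative entropy between the target and the weights decreases at a fixed rate. See Appendix C.

### 4.2 The exact cost of one pass

The **one-pass procedure** starts from the calibrated initialization and uses $\eta_t=\eta(\gamma_t)$ until $\gamma_t\ge\sqrt{\log s}$. It then keeps the predictor, resets the imbalance to $\mu=\|\beta\|_1/(2d)$, and finishes as in Theorem 2. Define

$$
n_{\rm one}=\frac{s^k}{\kappa}\int_0^\infty\frac{\mathrm d\gamma}{Q(\gamma)^{k-1}} .
$$

**Theorem 3 (One-pass threshold).** *Under Assumption 1, the following hold for every $\epsilon>0$.*

1. *The one-pass procedure $\epsilon$-recovers $\beta^\star$ with at most $(1+\epsilon)n_{\rm one}$ samples.*
2. *Take any deterministic steps with $0\le\eta_t\le s^{-1/2}$ and $4\kappa\sum_t\eta_t^2\le\sqrt{\log s}$. With probability tending to one, SGD from the calibrated initialization has $\rho_t^2=O(B/s)$ for all $t\le(1-\epsilon)n_{\rm one}$.*

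Up to a common factor, $n_{\rm one}$ is the area under the curve $Q^{1-k}$, and $n_\star$ is the area of the largest rectangle under it. When the inherited signs are correct, so that $A/B\to1$, the curve is an exponential and

$$
n_{\rm one}\sim e\,n_\star .
$$

### 4.3 Reaching the threshold by replay

A single pass evaluates its early samples at a poor predictor. Replaying them at a better one removes this loss, provided that the better predictor has not seen them.

**Algorithm 1 (Cross-fitted replay).** Split the data into $M$ folds of size $n_0$. Fix a number of stages $T<M$ and set $\gamma^{(0)}=0$.

1. For each set $F$ of $M-T$ folds, let $w(F)$ be the calibrated initialization.
2. For $t=1,\dots,T$ and each set $F$ of $M-T+t$ folds, compute $w(F)$ as follows. Start from the calibrated initialization. For every $f\in F$ and every sample $(x,y)$ in fold $f$, apply (1) with step $\eta(\gamma^{(t-1)})$ and gradient $G(\beta(F\setminus\{f\});x,y)$. Set
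$$
\gamma^{(t)}=|F|\,n_0\,\kappa\,Q(\gamma^{(t-1)})^{k-1}/s^k .\tag{6}
$$
3. From $w(\{1,\dots,M\})$, continue the one-pass procedure on fresh samples, starting at $\gamma=\gamma^{(T)}$.

**Theorem 4 (Recovery at the computational threshold).** *Under Assumption 1, for every $\epsilon>0$ there are constants $M,T$ such that Algorithm 1 $\epsilon$-recovers $\beta^\star$ with $n\le(1+\epsilon)n_\star$ samples in total and $O(nd)$ operations.*

Theorems 1 and 4 locate the threshold, including its constant. Given the prior only through its initial weights and the schedule (5), the network succeeds at every sample size beyond the point where low-degree estimators fail.

### 4.4 Comparison with the linear model

Table 1 specializes the results to Example 1. Its last row uses Theorem 2 with $\beta^0$ equal to the inherited sign vector, whose overlap is $(1+o(1))\theta\sqrt{\ell/s}$.

| Pretrained information | Low-degree lower bound | Attained by |
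|---|---|---|
| None | $s^k$ | Chen et al. (2026) |
| Support without signs ($\theta=0$) | $s^k/\ell^{k/2}$ | not studied here |
| Signed support (fixed $\theta>0$) | $s^k/\ell^{k-1}$ | SGD on the DLN |

*Table 1: Sample sizes for $\ell=r^2/p$ with $1\ll\ell\le s^{1-c_0}$, at polylogarithmic degree and up to logarithmic factors.*

There are three differences from the linear case.

**The benefit is computational.** Without pretraining, $O(s\log d)$ samples give median-of-means estimates of the loss of all $(2d+1)^s$ candidates. This locates the target up to sign, in exponential time. Pretraining instead helps efficient algorithms, even when it holds a vanishing fraction of the support. For example, $r=s^{3/4}$ and $p=2r$ reduce $s^k$ to $s^{(k+3)/4}$.

**Signs change the exponent.** On linear tasks, fine-tuning is comparable to a weighted Lasso that ignores signs. For $k\ge3$, it beats every low-degree method that knows only the unsigned prior, by a factor $\ell^{k/2-1}$.

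**False positives have an explicit price.** The threshold grows as $(r+f_0)^{k-1}$, and pretraining helps while $f_0\ll r^2$. False positives carry a negligible share of the final predictor's norm, since its cosine with the target is close to one.

## 5 Conclusion

On nonlinear sparse tasks, an inherited signed support lowers the sample size needed for efficient learning by a polynomial factor. Its value is described by the single function $Q$. One-pass fine-tuning extracts this value up to an explicit constant, and cross-fitted replay matches the low-degree lower bound.

**Limitations and extensions.** Theorem 1 concerns low-degree polynomials, so it is evidence of hardness for general polynomial-time algorithms rather than a proof of it. The exact constants require a known channel, equal nonzero target magnitudes and calibrated weights. Theorem 2 drops the last two requirements at a logarithmic cost. We do not know whether ordinary multi-epoch SGD reaches $n_\star$.

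# Appendix

## A Proof of the Low-Degree Benchmark

Let $\mathbb E_0$ denote expectation under the product prior before conditioning, and let $p_0=\mathbb P_0(\|b\|^2\le s)\ge1/3$. View $\alpha\in\mathbb N^{n\times d}$ as a bipartite multigraph between rows and columns. It has $|\alpha|$ edges and row degrees $|\alpha_i|$. Write

$$
\mathrm{He}_\alpha=\prod_{i,j}\mathrm{He}_{\alpha_{ij}}(X_{ij}),\qquad b^\alpha=\prod_{i,j}b_j^{\alpha_{ij}},\qquad \alpha!=\prod_{i,j}\alpha_{ij}! .
$$

### A.1 Conditional moments

The pairs $(z_i,y_i)$ are independent of $b$. Given $z$ and $b$, the vector $x$ has law $\mathcal N(z\beta^\star,I-\beta^\star\beta^{\star\top})$. Hence

$$
\mathbb E\big[e^{\langle\xi,x\rangle-\|\xi\|^2/2}\mid z,b\big]=e^{z\langle\xi,\beta^\star\rangle-\langle\xi,\beta^\star\rangle^2/2}.
$$

Comparing coefficients, with $M_t=\sqrt{t!}\,\zeta_t$, gives

$$
\mathbb E[\mathrm{He}_\alpha\mid y,b]=m_\alpha b^\alpha,\qquad m_\alpha=s^{-|\alpha|/2}\prod_iM_{|\alpha_i|}(y_i).\tag{7}
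$$

Define cumulants $K_t(y)$ by $M_t=\sum_{\mathcal P}\prod_{P\in\mathcal P}K_{|P|}$, where $\mathcal P$ ranges over the partitions of $\{1,\dots,t\}$. Set

$$
\Lambda_t=\mathbb E\Big(\sum_{\mathcal P}\prod_{P\in\mathcal P}|K_{|P|}|\Big)^2 .
$$

Then

$$
\Lambda_t=0\ \ (0<t<k),\qquad \Lambda_k=(k-1)!\,\kappa,\qquad \Lambda_t\le t^{8t}\ \ (t\ge2).\tag{8}
$$

The first two identities hold because $M_1=\dots=M_{k-1}=0$. For the third, expand each cumulant in moments. This gives at most $t^{2t}$ terms, each at most $t^t\prod_l|M_{t_l}|$ with $\sum_lt_l=t$. Jensen's inequality and Gaussian hypercontractivity give $\|M_{t_l}\|_{L^q}\le(qt_l)^{t_l/2}$. Hölder's inequality with $q=2t/t_l$ then bounds the $L^2$ norm of the product by $(2t)^{t/2}\le t^t$.

### A.2 A dual certificate

For a root column $j$, let $\mathcal C_j$ consist of the empty graph and the connected graphs that contain $j$ and have at most $D$ edges. Let $V(\alpha)$ be the set of columns of $\alpha$ together with $j$.

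**Lemma 1.** *We have $\mathrm{Corr}_D^2\le3\Sigma/s$, where*

$$
\Sigma=\sum_j\sum_{\alpha\in\mathcal C_j}\frac{1}{\alpha!}\;\frac{\mathbb E_0[b_jb^\alpha]^2}{\prod_{l\in V(\alpha)}(1-\pi_l)}\prod_{i:\,\alpha_i\ne0}\frac{\Lambda_{|\alpha_i|}}{s^{|\alpha_i|}} .
$$

*Proof.* Fix $j$. Expanding (7) in cumulants writes $m_\alpha$ as a sum over partitions of the edges of $\alpha$ in which every block lies in one row. Link two columns if some block has an edge to both. Let $c_\alpha(y)$ be the part of the sum whose links connect all of $V(\alpha)$, with $c_0=1$ for the empty graph. If $|\alpha|\le D$ and $c_\alpha\ne0$, then $\alpha\in\mathcal C_j$. By independence of the labels,

$$
\mathbb E c_\alpha^2\le s^{-|\alpha|}\prod_{i:\,\alpha_i\neq0}\Lambda_{|\alpha_i|}.
$$

Let $\alpha_V$ be the restriction of $\alpha$ to the columns in $V$. Grouping partitions by the linked component $V$ of $j$ gives

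$$
m_\alpha=\sum_{V:\;V(\alpha_V)=V}c_{\alpha_V}\,m_{\alpha_{V^c}} .\tag{9}
$$

With $V=V(\alpha')$ in each term, define

$$
U_j=\sum_{\alpha'\in\mathcal C_j}c_{\alpha'}\,\mathbb E_0[b_jb^{\alpha'}]\;\frac{\mathrm{He}_{\alpha'}}{\alpha'!}\;\frac{\mathbf 1\{b_V=0,\ \|b\|^2\le s-|V|\}}{\prod_{l\in V}(1-\pi_l)} .
$$

When $b_V=0$, the columns in $V$ are standard Gaussian and independent of the labels and of the other columns. For $|\alpha|\le D$, only terms with $\alpha'=\alpha_V$ therefore contribute to the following expectation:

$$
\mathbb E[U_j\mathrm{He}_\alpha\mid y]=\frac1{p_0}\sum_{V:\,V(\alpha_V)=V}c_{\alpha_V}m_{\alpha_{V^c}}\;\mathbb E_0[b_jb^{\alpha_V}]\;\mathbb E_0\big[b^{\alpha_{V^c}}\mathbf 1\{\|b_{V^c}\|^2\le s-|V|\}\big].
$$

The monomial $b_jb^{\alpha_V}$ vanishes unless $\|b_V\|^2=|V|$. The last two factors thus multiply to $\mathbb E_0[b_jb^\alpha\mathbf 1\{\|b\|^2\le s\}]$, whatever $V$ is. By (7) and (9), the right side equals $\mathbb E[b_j\mathrm{He}_\alpha\mid y]$.

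It follows that $\mathbb E[b_jf_j]=\mathbb E[U_jf_j]$ for every admissible $f$. Cauchy–Schwarz gives $\mathrm{Corr}_D^2\le s^{-1}\sum_j\mathbb EU_j^2$. Distinct terms of $U_j$ are orthogonal, because all their columns are pure noise when both indicators equal one. Each indicator has probability at most $p_0^{-1}\prod_{l\in V}(1-\pi_l)$. Hence $\sum_j\mathbb EU_j^2\le\Sigma/p_0$. ∎

### A.3 Counting connected graphs

Let $\bar\pi=\max_j\pi_j$. Take any $0<\hat A\le\hat B$ with $\hat A\ge A/(1-\bar\pi)$ and $\hat B\ge B/(1-\bar\pi)$, and set

$$
\hat Q(\gamma)=\hat A\cosh\gamma+\hat B\sinh\gamma+(D+1)\hat B/\hat A .
$$

**Lemma 2.** *If $\displaystyle\sum_{t=k}^D\frac{n\Lambda_t\,\hat Q(\gamma)^{t-1}}{(t-1)!\,s^t}\le\gamma$, then $\Sigma\le\hat Q(\gamma)$.*

*Proof.* Explore $\alpha\in\mathcal C_j$ breadth first from $j$. When a column $l$ is processed, list its $n_l$ undiscovered neighboring rows in uniformly random order. For each such row $i$, of degree $t_i$, remove one edge to $l$ and list the columns of the other $t_i-1$ edges in uniformly random order. Each entry of this list is either a new column, which becomes a child of the row, or a *pointer* to a column already found.

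The resulting transcript is a labeled plane tree with pointers, and it determines $(j,\alpha)$. Its probability is at most $\alpha!\prod_l(n_l!)^{-1}\prod_i((t_i-1)!)^{-1}$. These probabilities sum to one, so

$$
\frac1{\alpha!}\le\sum_{\text{transcripts of }\alpha}\ \prod_l\frac1{n_l!}\prod_i\frac1{(t_i-1)!}.
$$

Now sum over labels, dropping the requirement that they be distinct. Each row has $n$ possible labels. A column $l$ that receives $e_l$ pointers has exponent $1+n_l+e_l$ in $b_jb^\alpha$. Summing over its label gives at most $\hat A$ if $n_l+e_l$ is even, and at most $\hat B$ otherwise. Both are at most $(\hat B/\hat A)^{e_l}W(n_l)$, where $W$ equals $\hat A$ on even integers and $\hat B$ on odd ones. Finally, each pointer has at most $D+1$ possible targets.

So $\Sigma$ is at most the total weight of plane trees with the following node weights:

- $W(a)/a!$ for a column with $a$ children;
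- $n\Lambda_t/((t-1)!\,s^t)$ for a row with $t-1$ children, where $k\le t\le D$;
- $(D+1)\hat B/\hat A$ for a pointer.

By induction on the height, this total is at most $\sum_aW(a)\gamma^a/a!=\hat A\cosh\gamma+\hat B\sinh\gamma$. Indeed, if the bound holds at one height, each child of a row contributes at most $\hat Q(\gamma)$. By the hypothesis, each row then contributes at most $\gamma$. ∎

### A.4 Proof of Theorem 1

Suppose $D^8\hat Q(\gamma)/s\to0$. By (8) and $t^{8t}\le t^{8k}D^{8(t-k)}$, the sum in Lemma 2 is at most

$$
(1+o(1))\,n\kappa\,\hat Q(\gamma)^{k-1}/s^k .
$$

For part 1, take $\hat A=A/(1-\bar\pi)$ and $\hat B=B/(1-\bar\pi)$. Let $\gamma=O(1)$ be the maximizer defining $n_\star$. Since $D=o(B)$, we have $\hat Q(\gamma)=(1+o(1))Q(\gamma)=O(B)$, and $D^8B/s\to0$. Lemma 2 therefore applies when $n\le(1-\epsilon)n_\star$.

For part 2, take $\hat B=2B+1$, $\hat A=\max(2A,\hat B^{1/2})$ and $\gamma=\hat A/\hat B\le1$. Then $\hat Q(\gamma)\le CD\hat A$ and $D^8\hat Q(\gamma)/s\to0$. Lemma 2 applies when $n\le cs^k/(D^{k-1}\hat B\hat A^{k-2})$.

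In both cases Lemma 1 concludes. ∎

## B Preliminaries on the Gradient

**Lemma 3.** *Fix $\beta\ne0$. Let $\rho=\rho(\beta)$, $\delta=\beta^\star-\rho\bar\beta$ and $\bar\delta=\delta/\|\delta\|$, with $\bar\delta=0$ if $\delta=0$. Then:*

1. *$\mathbb EG=\kappa\rho^{k-1}\delta$.*
2. *$\|\langle e,G\rangle\|_{L^q}\le C_q\|e\|$ for all $e\in\mathbb R^d$ and $q<\infty$.*
3. *$\mathbb EGG^\top=c_1(I-\bar\beta\bar\beta^\top)+c_2\bar\delta\bar\delta^\top$, where $c_1=\mathbb E\omega^2=\kappa+O(|\rho|)$ and $|c_2|\le C$.*

*Proof.* Mehler's formula states that $\mathbb E[h_t(\langle\bar\beta,x\rangle)\mid z]=\rho^th_t(z)$. The expected loss is therefore $-\kappa\rho^k/k$, and differentiating on the sphere gives the first claim. The second follows from Hölder's inequality, since $\zeta_k(y)$ has all moments.

For the third, the component of $x$ orthogonal to $\bar\beta$ and $\delta$ is independent of $(\omega,\langle\bar\delta,x\rangle)$, which gives the stated form. Mehler's formula applied to $(h_k')^2$, whose Gaussian mean is $k$, gives $c_1$. ∎

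**Truncation.** We replace $G$ by zero when $\|G\|_\infty>R$. We take $R=\eta^{-1/4}$ in Appendix C and $R=s^{1/10}$ afterwards. Both $d$ and the number of steps are polynomial in $R$. By Lemma 3, truncation ever occurs with probability $O(R^{-q})$ for every $q$, and it changes each moment by $O(R^{-q})$. We absorb these errors without further comment. Truncation preserves $\langle\beta,G\rangle=0$.

We also use Freedman's inequality. A martingale with increments at most $a$ and predictable variance at most $V$ ever deviates by $x$ with probability at most $2\exp(-x^2/(2V+2ax/3))$.

## C Proof of Recovery from an Arbitrary Predictor

We prove Theorem 2. Assume $\epsilon\le\frac12$ and $c_\epsilon\le1$. No other constant below depends on $c_\epsilon$.

**Deterministic bounds.** Let $a=w^++w^-$. By (2), one step gives, coordinatewise,

$$
\beta'=\beta(1+\eta^2G^2)+2\eta aG,\qquad a'=a(1+\eta^2G^2)+2\eta\beta G .
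$$

Each $a_j^2-\beta_j^2$ starts at $\mu^2$ and is multiplied by $(1-\eta^2G_j^2)^2\le1$. Since $\langle\beta,G\rangle=0$, the norm $\|a\|_1$ is nondecreasing. Thus $\|\beta\|_1\ge\|a\|_1-d\mu\ge d\mu$, and so $\|\beta\|^2\ge d\mu^2$. The vector $\tilde a=a/\|\beta\|$ therefore satisfies $\|\tilde a\|^2\le2$ at all times.

**The overlap is retained.** Suppose $\rho_t\ge\rho/2$. Since $\rho\ge s^{-1/2}$ and $\lambda_\mu\to\infty$, we have $\eta=o(\rho_t^k)$. Set

$$
\Delta=2\eta\,\tilde a\odot G+\eta^2\bar\beta\odot G^2,\qquad \xi=\frac{\langle\delta,\Delta\rangle}{\rho_t},\qquad \mathcal D=\sum_j\tilde a_j\delta_j^2 .
$$

Truncation gives $\|\Delta\|\le C\eta^{3/4}$ and $|\xi|\le C\eta^{1/4}$. Therefore

$$
\frac{\rho_{t+1}}{\rho_t}=\frac{1+\langle\bar\beta,\Delta\rangle+\xi}{\|\bar\beta+\Delta\|}=1+\xi+O(\xi^2+\|\Delta\|^2).
$$

Because $\sum_j\delta_j\bar\beta_j=0$, the third part of Lemma 3 gives

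$$
\Big|\sum_j\delta_j\bar\beta_j\,\mathbb EG_j^2\Big|\le C\max_j|\delta_j\bar\beta_j|\le C\sqrt{\mathcal D}.
$$

Conditionally on the past, we obtain

$$
\mathbb E\xi\ge2\kappa\eta\rho_t^{k-2}\mathcal D-C\eta^2(1+\mathcal D/\rho_t^2),\qquad \mathbb E(\xi^2+\|\Delta\|^2)\le C\eta^2(1+\mathcal D/\rho_t^2).
$$

As $\eta=o(\rho_t^k)$, the positive drift dominates the terms in $\mathcal D/\rho_t^2$. For every fixed $q$ and all large $s$,

$$
\mathbb E[\rho_{t+1}^{-q}\mid\text{past}]\le(1+C_q\eta^2)\,\rho_t^{-q}.
$$

Choose $c_\epsilon$ small enough that $n\eta^2\le2\sqrt{c_\epsilon}\le1/C_q$. Let $\tau$ be a stopping time with $\rho_\tau\ge\rho$. By the maximal inequality for nonnegative supermartingales,

$$
\mathbb P\Big(\min_{\tau\le t\le n}\rho_t<(1-\epsilon)\rho_\tau\Big)\le e\,(1-\epsilon)^q .\tag{10}
$$

**Progress.** Define

$$
\Phi=\sum_{j\in S^\star}|\beta_j^\star|\log\frac{\|a\|_1}{w_j^{\operatorname{sign}\beta_j^\star}}\ \ge0 .
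$$

Initially $w_j^\pm\ge\mu^2/(4a_j)$ and $\|a\|_1\le\frac32\|\beta^0\|_1$, so $\Phi_0\le C\sqrt s\,\lambda_\mu$. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,

$$
\Phi_{t+1}-\Phi_t\le-2\eta\langle\beta^\star,G\rangle+2\eta^2\sum_j|\beta_j^\star|G_j^2+\eta^2\sqrt s\sum_j\frac{a_j}{\|a\|_1}G_j^2 .
$$

The conditional mean of the right side is at most

$$
-2\kappa\eta\rho_t^{k-1}(\|\beta^\star\|^2-\rho_t^2)+C\eta^2\sqrt s .
$$

Let $\tau$ be the first time $\rho_t\notin[\rho/2,(1-\epsilon)\|\beta^\star\|)$. Before $\tau$, this mean is at most $-c\epsilon\eta\rho^{k-1}$, because $\eta\sqrt s=o(\rho^{k-1})$. Optional stopping gives

$$
\mathbb P(\tau\ge n)\le\frac{\Phi_0}{c\epsilon\eta\rho^{k-1}n}\le\frac{C\sqrt{c_\epsilon}}\epsilon .
$$

Apply (10) at time zero to exclude an exit from below. On an exit from above we have $\rho_\tau\ge\rho$, so (10) applies again at $\tau$. Hence $\rho_n\ge(1-\epsilon)^2\|\beta^\star\|$, except with probability $2e(1-\epsilon)^q+C\sqrt{c_\epsilon}/\epsilon+o(1)$. Choose $q$ large, then $c_\epsilon$ small, and rename $\epsilon$. ∎

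## D The Limiting Path and the One-Pass Threshold

### D.1 Four statistics

Let $B^\pm=(B\pm A)/2$, so that $Q(\gamma)=B^+e^\gamma-B^-e^{-\gamma}$. Define

$$
N^\pm=\sum_{j\in S^\star}w_j^{\pm b_j},\qquad S^+=\sum_j\big[(w_j^+)^2+(w_j^-)^2\big],\qquad S^-=2\sum_jw_j^+w_j^- .
$$

Then $\langle b,\beta\rangle=N^+-N^-$ and $\|\beta\|^2=S^+-S^-$.

At the calibrated initialization, $S^\pm=B^\pm$. Under the product prior, the initial $N^\pm$ has mean $B^\pm$ and variance at most $\bar\pi B$. So, with probability tending to one, $\|b\|^2\ge s/4$ and the initial $N^\pm$ is within $\sqrt B$ of $B^\pm$. **In Appendices D and E we fix such a $b$.** It satisfies

$$
\sum_{j\in S^\star}\pi_j\le3B,\qquad \sum_{j\in S^\star}\pi_j^2\le3Bs^{-c_0}.\tag{11}
$$

Write $w_j^\pm=\pi_j^\pm\exp(L_j^\pm)$, where $L_j^\pm$ is the sum of the logarithms of the multipliers in (2). A state is *at level $\gamma$* if $\max|L_j^\pm|\le(\log s)^{0.8}$ and

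$$
N^\pm=B^\pm e^{\gamma/4\pm\gamma}+O(Bs^{-c}),\qquad S^\pm=B^\pm e^{\gamma/2\pm\gamma}+O(Bs^{-c}).\tag{12}
$$

Such a state has overlap $(1+O(s^{-c}))\sqrt{Q(\gamma)/s}$. The calibrated initialization is at level zero.

Call a state *regular* if $\max|L_j^\pm|\le(\log s)^{0.9}$ and $\|\beta\|^2\ge A/2$. For a regular state, $|\bar\beta_j|\le s^{o(1)}\pi_j/\sqrt B$. Also $\sqrt s|\rho|\le s^{o(1)}\sqrt B$, by (11). Assumption 1 and Lemma 3 then give, uniformly in $j$,

$$
|\bar\beta_j|+|\rho|+|\sqrt s\,\delta_j-b_j|+|\mathbb EG_j^2-\kappa|+|\mathbb E\omega^2-\kappa|\le s^{-c}.\tag{13}
$$

### D.2 Proof of Proposition 1

We prove the result for any starting state at a level $\gamma_0=O(1)$, with $\gamma_0$ added to both quantities in (3).

Let $\tau$ be the first time at which $t=T$, or $\rho_t\le0$, or the state is not regular. Before $\tau$, the increments $\Delta\gamma$ and $\Delta\phi$ lie in $[0,C/s]$. By (13),

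$$
2\eta_t\,\mathbb EG_j=\Delta\phi\,\big(b_j+O(s^{-c})\big),\qquad \eta_t^2\,\mathbb EG_j^2=\tfrac14\Delta\gamma\,\big(1+O(s^{-c})\big).\tag{14}
$$

**Individual weights.** An increment of $L_j^\pm$ has size $O(s^{-0.4})$, conditional mean $O(\Delta\phi+\Delta\gamma)$ and conditional variance $O(\Delta\gamma)$. By Freedman's inequality, its martingale part exceeds $(\log s)^{0.8}$ with probability at most $2\exp(-c(\log s)^{1.1})$. A union bound gives $\max|L_j^\pm|\le3(\log s)^{0.8}$ up to and including $\tau$.

**The statistics.** Each of the four statistics $Z$ is a sum of nonnegative terms. These terms have total at most $Bs^{o(1)}$, and so do their squares. In one step they are multiplied by

- $(1\pm\eta_tb_jG_j)^2$ for $N^\pm$,
- $(1\pm\eta_tG_j)^4$ for $S^+$,
- $(1-\eta_t^2G_j^2)^2$ for $S^-$.

By (14),

$$
Z_{t+1}=(1+r_t)Z_t+O\big((\Delta\phi+\Delta\gamma)Bs^{-c}\big)+\mathcal M_t ,
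$$

where $\mathcal M_t$ is a martingale difference. The predictable rate is $r_t=\Delta\gamma/4\pm\Delta\phi$ for $N^\pm$, and $r_t=\Delta\gamma/2\pm\Delta\gamma$ for $S^\pm$. For $S^+$, the first-order contribution of $S^\star$ is absorbed in the error term by (11).

By the second part of Lemma 3, the terms linear in $G$ have variance at most $\eta_t^2Bs^{o(1)}$. The higher-order terms have variance at most $\eta_t^4B^2s^{o(1)}$. Since $B\ge s^{c_0}$, the conditional variance of $\mathcal M_t$ is at most $\Delta\gamma\,B^2s^{-c}$.

Divide the recursion by $\prod_{i\le t}(1+r_i)$. This predictable product is $s^{o(1)}$ and equals $(1+O(s^{-c}))\exp\sum_{i\le t}r_i$. Doob's inequality now shows that, with probability at least $1-s^{-c}$, for all $t\le\tau$,

$$
N_t^\pm=B^\pm e^{\gamma_t/4\pm\phi_t}+O(Bs^{-c}),\qquad S_t^\pm=B^\pm e^{\gamma_t/2\pm\gamma_t}+O(Bs^{-c}).
$$

Since $Q\ge A\ge c_0B$ on $[0,\infty)$, this gives (4). It also shows that the state at $\tau$ is regular and has positive overlap. Hence $\tau=T$. ∎

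### D.3 Proof of Theorem 3

**Part 1.** Again start from any level $\gamma_0=O(1)$, and let $\Gamma=\sqrt{\log s}$. With the steps (5), equation (4) gives

$$
\Delta\gamma=\frac{\kappa\,Q(\gamma_t)^{k-1}}{s^k},\qquad \Delta\phi=\big(1+O(s^{-c})\big)\Big(\frac{Q(\phi_t)}{Q(\gamma_t)}\Big)^{k-1}\Delta\gamma .
$$

The function $\log Q$ is $(1/c_0)$-Lipschitz. So, while $|\phi_t-\gamma_t|\le1$,

$$
|\Delta\phi-\Delta\gamma|\le C\big(|\phi_t-\gamma_t|+s^{-c}\big)\Delta\gamma .
$$

By Grönwall's lemma, $|\phi_t-\gamma_t|\le s^{-c}e^{C\Gamma}\to0$ until $\gamma_t$ reaches $\Gamma$. The number of steps is a Riemann sum, and is at most

$$
(1+o(1))\,\frac{s^k}\kappa\int_{\gamma_0}^\infty Q(\gamma)^{1-k}\,\mathrm d\gamma=o(s^k).\tag{15}
$$

At that point the overlap is at least $\rho=\frac12\sqrt{Q(\Gamma)/s}\ge s^{-1/2}$. Theorem 2 finishes with

$$
O\big(s^kB^{1-k}e^{-(k-1)\Gamma}\log^2d\big)=o(n_\star)
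$$

further samples. Taking $\gamma_0=0$, and noting that $n_\star\le n_{\rm one}$, proves part 1.

**Part 2.** Let $I_t=(\kappa/s)\sum_{i<t}\rho_i^{2k-2}$. By Cauchy–Schwarz, $\phi_t^2\le\gamma_tI_t$. The power series of $Q$ has nonnegative coefficients, so a second application gives $Q(\phi_t)^2\le Q(\gamma_t)Q(I_t)$. For $t\le T$, equation (4) therefore implies

$$
s\rho_t^2\le(1+o(1))\,Q(I_t).
$$

Hence $I_{t+1}-I_t\le(1+o(1))\kappa Q(I_t)^{k-1}/s^k$. Since $Q$ is increasing,

$$
\int_0^{I_t}Q(\gamma)^{1-k}\,\mathrm d\gamma\le(1+o(1))\,\frac{\kappa t}{s^k}.
$$

For $t\le(1-\epsilon)n_{\rm one}$ this forces $I_t=O(1)$, because $Q(\gamma)\asymp Be^\gamma$. Then $\phi_t=O((\log s)^{1/4})$, so $T$ is not reached, and $\rho_t^2=O(B/s)$. ∎

## E Proof of Recovery by Replay

### E.1 Each stage reaches its level

**Lemma 4.** *Fix $M$ and $T$, and let $n_0\asymp n_\star$. With probability at least $1-s^{-c}$, every state $w(F)$ of stage $t$ is at level $\gamma^{(t)}$.*

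*Proof.* By (6), each $\gamma^{(t)}$ with $t\ge1$ is bounded above and below by positive constants.

Let $J$ be a pair of coordinates, and let $E$ be the projection of $\operatorname{span}(e_j:j\in J)$ onto $(\beta^\star)^\perp$. Since $\|\beta^\star\|_\infty\le s^{-1/2}$ and $\|\beta^\star\|\ge\frac12$, the plane $E$ has an orthonormal basis $(e_j')_{j\in J}$ with $\|e_j'-e_j\|=O(s^{-1/2})$. The component of $x_i$ in $E$ is independent of $y_i$ and of the rest of $x_i$. Obtain $\tilde x_i$ by resampling this component, and mark with a tilde everything computed from $(\tilde X,y)$. The two datasets have the same law.

We prove the following by induction on the stage. For every $J$, with probability at least $1-s^{-c}$, the state $w(F)$ is at level $\gamma^{(t)}$ and the normalized predictors $\beta(F)$ and $\tilde\beta(F)$ are within distance $s^{-c}$. The exponent $c$ may decrease at each of the $T$ stages, but it does not depend on $J$. Stage zero is immediate. Write $\gamma=\gamma^{(t)}$ and $\eta=\eta(\gamma^{(t-1)})$, so that $4\kappa\eta^2|F|n_0=\gamma$.

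**Step 1: one fold.** Fix $f\in F$ and condition on both versions of the data outside fold $f$. This fixes $\beta(F\setminus\{f\})$ and $\tilde\beta(F\setminus\{f\})$. Outside an event of probability $s^{-c}$, both come from states at level $\gamma^{(t-1)}$, satisfy (13), and have close directions.

The samples of fold $f$ remain independent. Let $G_i,\omega_i$ and $\tilde G_i,\tilde\omega_i$ be their gradients and scalar factors. The arguments of $h_k'$ in $\omega_i$ and $\tilde\omega_i$ differ by a centered Gaussian of standard deviation $O(s^{-c})$. For $j\notin J$, the same holds for $x_{ij}-\tilde x_{ij}$. By Hölder's inequality and (13), for every $q$,

$$
\|G_{ij}-\tilde G_{ij}\|_{L^q}\le C_qs^{-c}\quad(j\notin J),\qquad \|G_{ij}-\tilde\omega_i\langle e_j',x_i\rangle\|_{L^q}\le C_qs^{-c}\quad(j\in J).
$$

By Lemma 3, both $2\eta\,\mathbb EG_{ij}$ and $2\eta\,\mathbb E\tilde G_{ij}$ equal $4\kappa\eta^2(b_j+O(s^{-c}))$. The variable $\tilde\omega_i\langle e_j',x_i\rangle$ has mean zero.

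By the Marcinkiewicz–Zygmund inequality, a sum of $n_0$ independent centered variables has $L^q$ norm at most $C_q\sqrt{n_0}$ times their largest $L^q$ norm. We have $\eta\sqrt{n_0}=O(1)$, so Markov's inequality with large $q$ controls all $d$ coordinates at once.

**Step 2: all folds.** Take a union bound over $f\in F$, and set $\xi_j=2\eta\sum_iG_{ij}$, summing over all samples of $F$. With probability at least $1-s^{-c}$,

$$
\xi_j=\tilde\xi_j+O(s^{-c})\quad(j\notin J),\qquad \xi_j=\gamma b_j+2\eta\sum_i\tilde\omega_i\langle e_j',x_i\rangle+O(s^{-c})\quad(j\in J).\tag{16}
$$

The same fold-by-fold argument, with (13) and $n_0\ge s$, shows that $4\eta^2\sum_iG_{ij}^2$ and $4\eta^2\sum_i\tilde\omega_i^2$ equal $\gamma+O(s^{-c})$. Freedman's inequality in each fold gives $\max_j|\xi_j|\le(\log s)^{0.7}$. Expanding the logarithm in (2) yields

$$
L_j^\pm=\pm\xi_j-\gamma/4+O(s^{-c})\qquad\text{for all }j.\tag{17}
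$$

In particular, $\max|L_j^\pm|\le(\log s)^{0.8}$.

**Step 3: the statistics.** Every $\tilde\omega_i$ is a function of $(\tilde X,y)$. The variables $\langle e_j',x_i\rangle$ are independent standard Gaussians, and are independent of $(\tilde X,y)$. Therefore

$$
g_j=\frac{\sum_i\tilde\omega_i\langle e_j',x_i\rangle}{(\sum_i\tilde\omega_i^2)^{1/2}},\qquad j\in J,
$$

are independent standard Gaussians. (On the negligible event that the denominator vanishes, draw them independently.) By (16) and (17), outside an event of probability $s^{-c}$,

$$
L_j^\pm=\pm(\gamma b_j+\sqrt\gamma\,g_j)-\gamma/4+O(s^{-c}),\qquad j\in J.\tag{18}
$$

Each of the four statistics is a weighted sum of exponentials of the $L_j^\pm$. The weights are nonnegative, are at most one, and have total $O(B)$. Clip every $L_j^\pm$ at $\pm(\log s)^{0.8}$. By Step 2 this changes nothing with probability $1-s^{-c}$, and it bounds each exponential by $s^{o(1)}$.

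Since (18) holds for every pair $J$, each clipped statistic has variance at most $Bs^{o(1)}+B^2s^{-c}$. Its mean is within $O(Bs^{-c})$ of the Gaussian value. To compute that value, use $\mathbb Ee^{a\sqrt\gamma g}=e^{a^2\gamma/2}$, and discard the contribution of $S^\star$ to $S^+$ by (11). The result is exactly (12). Chebyshev's inequality shows that $w(F)$ is at level $\gamma$, and the same holds for $\tilde w(F)$.

**Step 4: stability.** By (16) and (17),

$$
\|\beta(F)-\tilde\beta(F)\|^2\le s^{o(1)}\big(Bs^{-c}+\bar\pi^2\big).
$$

Both predictors have squared norm at least $A/2$, so their directions are within $s^{-c}$. This closes the induction. ∎

### E.2 Proof of Theorem 4

Choose a constant $\Gamma_0$ such that

$$
\frac{s^k}\kappa\int_{\Gamma_0}^\infty Q(\gamma)^{1-k}\,\mathrm d\gamma\le\frac{\epsilon\, n_\star}2 .
$$

Suppose that $(M-T)n_0\ge(1+\epsilon)n_\star$. By (6) and the definition of $n_\star$,

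$$
\gamma^{(t)}\ge(1+\epsilon)\,Q(\gamma^{(t-1)})^{k-1}\max_\gamma\frac{\gamma}{Q(\gamma)^{k-1}}\ge(1+\epsilon)\,\gamma^{(t-1)} .
$$

Taking $\gamma=1$ in the maximum also gives $\gamma^{(1)}\ge(c_0/e)^{k-1}$. Hence some constant $T$, independent of $M$, ensures $\gamma^{(T)}\ge\Gamma_0$. Now set $n_0=\lfloor(1+2\epsilon)n_\star/M\rfloor$, and choose the constant $M$ large enough that the supposition holds.

By Lemma 4, the final replay state is at level $\gamma^{(T)}=O(1)$. By (15) and the argument following it, the continuation $\epsilon$-recovers the target with at most $\epsilon n_\star$ fresh samples. The total is at most $(1+3\epsilon)n_\star$, and we rename $\epsilon$. There are at most $2^M$ sets $F$, and each costs $O(nd)$ operations. ∎
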